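\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\G}{\mathcal G}
\newcommand{\F}{\mathcal F}
\newcommand{\tX}{\widetilde X}
\newcommand{\hu}{\widehat u}
\newcommand{\HC}[1]{\widehat\Omega_{\mathrm{HC}#1}}
\newcommand{\weff}{\omega^2_{\mathrm{eff}}}

\title{A Short Proof of the HC0--HC3 Limits\\ for Saturated Fixed-Effect Specifications}
\author{Claude}
\date{Autonomous unpublished manuscript}

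\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem of \citet{Ha}, which finds the probability limits of the variance estimators HC0--HC3 when the number of fixed effects is a fraction $\rho\in[0,1)$ of the sample size and the within variation of the treatment may stay bounded. The argument makes three savings. First, it needs no limit theorem for the Hessian. Second, one application of Pythagoras' theorem replaces the trace estimates, and gives a variance bound for weighted squared residuals that has a sharp constant and does not depend on the design. Third, only HC0 has to be analyzed, since the other three limits follow by positivity. The eighth-moment and Lindeberg conditions of the original are not used. We also show that, for $\rho>0$, the homoskedastic special case requires a change of normalization, and we prove it in the corrected form.
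\end{abstract}

\section{Introduction}\label{sec-intro}

Regressions on short panels or matched data often spend a sizeable share of the sample on fixed effects (FE). Each residual then mixes its own error with the errors of other observations, and the mixing does not fade as the sample grows. The robust variance estimators HC0--HC3 of \citet{White} and \citet{MW} are built from squared residuals, so they can miss their target even in the limit.

\citet[Theorem~3.3]{Ha} determines by how much. Suppose that all leverages approach $\rho$, the limiting ratio of fixed effects to observations. After normalization, HC1 and HC2 converge to an effective variance $\weff$, HC0 to $(1-\rho)\weff$, and HC3 to $\weff/(1-\rho)$. The proof given there combines a consistency lemma for the Hessian, a concentration lemma resting on an imported inequality, and an expansion of conditional means. We keep the standard plan of conditioning on the design and applying Chebyshev's inequality, and we simplify its execution in three ways.

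First, we dispense with the Hessian lemma (Lemma~2.2 there). That lemma assumes that the largest FE leverage vanishes, which forces $\rho=0$ because the FE leverages average to the FE share. A later version covers $\rho>0$ under additional balance conditions \citep[Lemma~1]{Hb}. No limit is needed at all: a projection does not lengthen a vector, and the resulting bound on one expectation is enough.

Second, we replace the concentration lemma, with its two chains of trace estimates, by the finite-sample inequality
\[
\Var\Big(\sum_i w_i\hu_i^2\Big)\le\kappa\sum_i w_i^2 ,
\]
where $\hu_i$ are the residuals and $\kappa$ bounds the fourth moments of the errors. This is the bound one would write down if the errors themselves were observed. It holds for every fixed design and follows from Pythagoras' theorem.

Third, we take moments of a single statistic, where the original treats three families of weights. HC1, HC2 and HC3 multiply the nonnegative summands of HC0 by nearly constant factors, so their limits can be read off from that of HC0.

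The four limits are obtained exactly as originally stated, under weaker hypotheses. One clause calls for care. The original statement equates conditional homoskedasticity with a pair of equalities between limiting variances. We prove the clause with those equalities as its hypothesis. We also prove it under homoskedasticity alone, with the sample Hessian as the divisor. Remark~\ref{rem-scale} shows that the original divisor does not work in that case when $\rho>0$.

\paragraph{Related literature.} \citet{SW} show that the usual robust estimator is inconsistent in short one-way panels. \citet[Theorem~3]{CJN} give an asymptotic representation for a broad class of such estimators with many covariates. Theirs is the closest antecedent of the theorem, although it requires within variation of order $n$. They, \citet{KSS} and \citet{Jochmans} construct estimators that remove the bias. The formula for the mean of a squared residual underlies \citet{Rao}, and its split into two terms is Lemma~3.2 of \citet{Ha}. The identity behind our bound on the Hessian appears in \citet[Section~2]{Hb}. Bounding the variance of a quadratic form by a multiple of its squared Frobenius norm is classical \citep{Whittle}. The view of residualization as an orthogonal projection on matrices is used by \citet{JM} in their study of Rao's estimator. Our lemma combines these last two ideas with the observation that the weight matrix is diagonal, which gives the constant one. We do not know of an earlier statement with this constant. None of these results is assumed below.

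Section~\ref{sec-setup} fixes the model and the assumptions. Section~\ref{sec-var} states the theorem (Section~\ref{sec-limits}), proves it (Section~\ref{sec-proof}), and records some complements (Section~\ref{sec-compl}). Section~\ref{sec-disc} concludes.

\section{Setup and Asymptotic Framework}\label{sec-setup}

\subsection{Model and notation}

For each $n$ we observe
\[
Y=X\beta_0+D\gamma+u ,
\]
where $X\in\mathbb R^n$ is the treatment and $D$ is a matrix of FE dummies of rank $d_n$. Let $P$ be the orthogonal projection onto the columns of $D$, and put $M=I-P$ and $\tX=MX$. Let $H$ be the orthogonal projection onto the columns of $(X,D)$, and put $A=I-H$. The least-squares residuals are $\hu=AY=Au$, and the leverages are the $H_{ii}$.

Let $\G_n$ be the $\sigma$-algebra carrying the sample's FE information, so that $D$ is $\G_n$-measurable. As in \citet{Ha}, the dummies absorb the conditional mean of the treatment:
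\begin{equation}\label{eq-span}
M\,\E[X\mid\G_n]=0 .
\end{equation}
This convention is used in the proof of Lemma~2.2 of that paper and is spelled out in \citet[Section~2]{Hb}. The residual treatment variance $Q_n$, assumed positive and finite, and the weights $w_i$ are defined by
\[
\xi=X-\E[X\mid\G_n],\qquad nQ_n=\E\|\xi\|^2,\qquad w_i=\frac{\tX_i^2}{nQ_n}.
\]
Under i.i.d.\ sampling, $Q_n=\E[\Var(X_i\mid\G_n)]$ is the quantity $Q_{K_n}$ of \citet{Ha}. We write $\E_n$ and $\Var_n$ for moments conditional on $\F_n=\sigma(X,\G_n)$, and set $\sigma_i^2=\E_nu_i^2$.

\subsection{Conditions along the drift}

\begin{assumption}\label{ass}\hfill
\begin{enumerate}[label=(\roman*)]
\item Given $\F_n$, the errors $u_1,\dots,u_n$ are independent, with $\E_nu_i=0$ and $\E_nu_i^4\le\kappa$ for a constant $\kappa$.
\item $\rho_n:=d_n/n\to\rho\in[0,1)$.
\item $\max_iw_i\to_p0$.
\item $\omega_n^2:=\sum_iw_i\sigma_i^2\to_p\omega^2\in(0,\infty)$.
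\end{enumerate}
\end{assumption}

The hypotheses of the original theorem imply these. Parts (ii)--(iv) are contained in Assumption~2.1 of \citet{Ha}. For (i), independent observations remain independent when each is conditioned on its own regressors and FE information. The exogeneity and fourth-moment conditions, imposed there given finer FE information, pass to $\F_n$ by iterated expectations. We place no condition on the limit of $nQ_n$, so both bounded and diverging within variation are covered.

\section{Variance Estimation Under the Drift}\label{sec-var}

\subsection{The four estimators and their limits}\label{sec-limits}

The estimators of the variance of the score $\tX'u$ have the common form $\sum_ic_i\tX_i^2\hu_i^2$. The choices
\begin{equation}\label{eq-mult}
c_i=1,\qquad c_i=\frac{n}{n-d_n-1},\qquad c_i=\frac1{1-H_{ii}},\qquad c_i=\frac1{(1-H_{ii})^2}
\end{equation}
give $\HC0$, $\HC1$, $\HC2$ and $\HC3$, in that order. Under the hypotheses below, a zero denominator has probability tending to zero, and on that event the estimator may be given any value.

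\paragraph{The cross-leverage variance.} Since $A$ is an orthogonal projection, $\sum_{j\ne i}A_{ij}^2=A_{ii}-A_{ii}^2=H_{ii}(1-H_{ii})$. The equation
\begin{equation}\label{eq-bar}
H_{ii}(1-H_{ii})\,\bar\sigma_i^2=\sum_{j\ne i}A_{ij}^2\sigma_j^2
\end{equation}
therefore defines $\bar\sigma_i^2$ as a weighted average of the other error variances. If $H_{ii}\in\{0,1\}$, both sides vanish and we take $\bar\sigma_i^2=\sigma_i^2$. Put $\mu_n=\sum_iw_i\bar\sigma_i^2$.

\begin{theorem}[Limits of HC0--HC3]\label{thm}
Let Assumption~\ref{ass} hold, and suppose that $\max_i|H_{ii}-\rho_n|\to_p0$ and $\mu_n\to_p\mu$. With $\weff=(1-\rho)\omega^2+\rho\mu$,
\begin{equation}\label{eq-main}
\frac{1}{nQ_n}\big(\HC0,\ \HC1,\ \HC2,\ \HC3\big)\ \to_p\ \weff\cdot\Big(1-\rho,\ 1,\ 1,\ \frac1{1-\rho}\Big).
\end{equation}
In particular, if $\omega^2=\mu=\sigma^2$, the limits are $(1-\rho)\sigma^2$, $\sigma^2$, $\sigma^2$ and $\sigma^2/(1-\rho)$. If $\sigma_i^2\equiv\sigma^2$, then $\mu=\omega^2$, and these same four values are the limits of the estimators divided by $X'MX$.
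\end{theorem}

\subsection{A variance bound and the proof}\label{sec-proof}

We need one lemma, which involves no asymptotics and no condition on leverage.

\begin{lemma}[Variance of weighted squared residuals]\label{lem}
Let $u_1,\dots,u_n$ be independent, with $\E u_j=0$ and $\E u_j^4\le\kappa$. For any fixed orthogonal projection matrix $A$ and fixed real numbers $w_1,\dots,w_n$,
\[
\Var\Big(\sum_iw_i(Au)_i^2\Big)\le\kappa\sum_iw_i^2 .
\]
\end{lemma}

\begin{proof}
With $W=\diag(w)$ and $B=AWA$, the sum is $u'Bu=\sum_jB_{jj}u_j^2+2\sum_{j<k}B_{jk}u_ju_k$. The products $u_ju_k$, $j\le k$, have variance at most $\kappa$ by Cauchy--Schwarz. They are uncorrelated, because distinct squares are independent and in any other pair of distinct products some error occurs exactly once. Off the diagonal, $B$ agrees with $B-W$. Hence, in the Frobenius norm,
\[
\Var(u'Bu)\le\kappa\Big(\|B\|_F^2+\sum_{j\ne k}B_{jk}^2\Big)\le\kappa\big(\|B\|_F^2+\|W-B\|_F^2\big)=\kappa\|W\|_F^2 .
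\]
The last step is Pythagoras' theorem: $A(W-B)A=0$, so $\tr[B(W-B)]=\tr[WA(W-B)A]=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
Let $S_n=\sum_iw_i\hu_i^2=\HC0/(nQ_n)$, and note that $\max_i|H_{ii}-\rho|\to_p0$. For $a_i\ge0$ we have $|\sum_i(c_i-c)a_i|\le\max_i|c_i-c|\sum_ia_i$, and therefore
\begin{equation}\label{eq-pos}
\sum_ia_i\to_pa\quad\text{and}\quad\max_i|c_i-c|\to_p0\qquad\text{imply}\qquad\sum_ic_ia_i\to_pca .
\end{equation}

\textbf{Mean.} By \eqref{eq-bar}, $\E_n\hu_i^2=\sum_jA_{ij}^2\sigma_j^2=(1-H_{ii})^2\sigma_i^2+H_{ii}(1-H_{ii})\bar\sigma_i^2$. Applying \eqref{eq-pos} to $a_i=w_i\sigma_i^2$ and to $a_i=w_i\bar\sigma_i^2$ gives
\[
\E_nS_n\to_p(1-\rho)^2\omega^2+\rho(1-\rho)\mu=(1-\rho)\weff .
\]

\textbf{Variance.} By \eqref{eq-span}, $\|\tX\|=\|M\xi\|\le\|\xi\|$. Thus $\E\sum_iw_i\le1$, and so $\sum_iw_i=O_p(1)$. Lemma~\ref{lem}, applied given $\F_n$, yields
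\begin{equation}\label{eq-var}
\Var_nS_n\le\kappa\sum_iw_i^2\le\kappa\max_iw_i\sum_iw_i\to_p0 .
\end{equation}
By Chebyshev's inequality and bounded convergence, for each $\varepsilon>0$,
\[
\Pp(|S_n-\E_nS_n|>\varepsilon)\le\E\min\{1,\varepsilon^{-2}\Var_nS_n\}\to0 .
\]
Hence $S_n\to_p(1-\rho)\weff$.

\textbf{The four limits.} The multipliers in \eqref{eq-mult} converge in probability, uniformly in $i$, to $1$, $(1-\rho)^{-1}$, $(1-\rho)^{-1}$ and $(1-\rho)^{-2}$. Applying \eqref{eq-pos} to $a_i=w_i\hu_i^2$ proves \eqref{eq-main}.

\textbf{Homoskedasticity.} If $\sigma_i^2\equiv\sigma^2$, then $\bar\sigma_i^2\equiv\sigma^2$ and $\mu_n=\omega_n^2=\sigma^2X'MX/(nQ_n)$. So $\weff=\mu=\omega^2$ and $X'MX/(nQ_n)\to_p\omega^2/\sigma^2>0$. Divide \eqref{eq-main} by this last relation.
\end{proof}

\subsection{Sharpness, normalization and test size}\label{sec-compl}

Nothing in this subsection is needed for Theorem~\ref{thm}.

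\begin{remark}[The constant in the lemma]
The factor $\kappa$ in Lemma~\ref{lem} cannot be lowered. Take $A=I$, and let $u_j$ equal $\pm(\kappa/p)^{1/4}$ with probability $p/2$ each and $0$ otherwise. The variance is then $(1-p)\kappa\sum_iw_i^2$, and $p>0$ can be arbitrarily small.
\end{remark}

\begin{remark}[The divisor in the homoskedastic case]\label{rem-scale}
\citet{Ha} treats $\omega^2=\sigma^2$ as a consequence of $\sigma_i^2\equiv\sigma^2$, but it is not one. Take $n/2$ cells of two observations each, with all $X_i$ and $u_i$ independent standard normal. Then $Q_n=1$ and $X'MX\sim\chi^2_{n/2}$, so $\omega^2=1/2$ while $\sigma^2=1$.

In fact, under the i.i.d.\ sampling of that paper, the hypotheses of Theorem~\ref{thm} and $\sigma_i^2\equiv\sigma^2$ always give $\omega^2\le(1-\rho)\sigma^2$. To see this, recall that $\sum_iw_i\to_p\omega^2/\sigma^2>0$, so that $H_{ii}-P_{ii}=w_i/\sum_jw_j\to_p0$ uniformly in $i$. For $\varepsilon>0$, the $\G_n$-measurable event $C_n=\{\min_iP_{ii}\ge\rho-\varepsilon\}$ thus has probability tending to one. The $\xi_i$ are uncorrelated given $\G_n$, whence
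\[
\E\Big[\mathbf 1_{C_n}\sum_iw_i\Big]=\frac1{nQ_n}\,\E\Big[\mathbf 1_{C_n}\sum_i(1-P_{ii})\xi_i^2\Big]\le1-\rho+\varepsilon ,
\]
and Fatou's lemma gives the claim. For $\rho>0$, the four homoskedastic values are therefore not the limits under the divisor $nQ_n$. The missing factor $1-\rho$ in the Hessian and the score variance was identified in \citet[Lemma~1]{Hb}. It does not affect \eqref{eq-main}.
\end{remark}

The distribution of the $t$-statistics \citep[Corollary~3.1]{Ha} also follows without a Hessian limit. Let $\widehat\beta$ be the least-squares estimator of $\beta_0$.

\begin{corollary}[Limits of the $t$-statistics]
Under the hypotheses of Theorem~\ref{thm}, let $L_k$ be the limit of $\HC{k}/(nQ_n)$ in \eqref{eq-main}, for $k=0,1,2,3$. Then
\[
\frac{(\widehat\beta-\beta_0)\,X'MX}{\HC{k}^{1/2}}\Rightarrow N(0,\omega^2/L_k).
\]
\end{corollary}

\begin{proof}
The numerator is $\tX'u$. Given $\F_n$, the variable $\tX'u/\sqrt{nQ_n}$ is a sum of independent centered terms. Their variances add up to $\omega_n^2\to_p\omega^2$, and their fourth moments to at most $\kappa\sum_iw_i^2\to_p0$, by \eqref{eq-var}. Every subsequence has a further subsequence on which both limits hold almost surely. Along it, Lyapunov's central limit theorem and bounded convergence give $\tX'u/\sqrt{nQ_n}\Rightarrow N(0,\omega^2)$, so this limit holds along the whole sequence. Since $\weff\ge(1-\rho)\omega^2>0$, we have $L_k>0$, and Slutsky's theorem applies.
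\end{proof}

\section{Discussion}\label{sec-disc}

The proof separates the roles of the hypotheses. Fourth moments and negligible weights make HC0 concentrate around its conditional mean, whatever the leverages are. Uniform leverage serves only to pull nearly constant factors out of nonnegative sums, through \eqref{eq-pos}. The population scale $nQ_n$ enters only through $\sum_iw_i=O_p(1)$, which explains why bounded and diverging within variation need no separate treatment. For the same reason, the proof goes through with $nQ_n$ replaced throughout by any positive $\F_n$-measurable $s_n$ such that $X'MX=O_p(s_n)$. With the choice $s_n=X'MX$, the weights sum to one and even \eqref{eq-span} can be dropped.

\end{document}
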